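# SHARP EFFICIENCY BOUNDS FOR A SELF-ADJUSTING GAIN IN PROCESS CONTROL

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Suppose that the output of a plant is measured at regular times, and that after each measurement a valve is moved in proportion to the observed error. If $Y_n$ is the error and $X_n$ the setting, the rule is $X_{n+1}=X_n-a_nY_n$. The right gain $a_n$ depends on the response of the plant and on the disturbance, and usually neither is known. Comer [5] proposed to raise the gain when two successive errors agree in sign and to lower it when they disagree. For certain stationary Gaussian disturbances he showed that the gain converges, but its limit is not the gain that minimizes the loss. His evidence that little is sacrificed was a table for first order autoregressions.

The idea has recurred in other fields. With the product of successive errors in place of its sign, it is essentially the step size rule of Almeida et al. [1], now called hypergradient descent [3]. For loops with dead time, Deo et al. [7] tune the gain in adaptive optics by a correlation at a longer lag, and find numerically that the variance is nearly minimized.

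In this paper we determine how much such a rule can lose. The process and the product form of the rule are defined in Sections 2 and 3. The main result, Theorem 1, is proved in Sections 4 and 5. Let the response be linear, symmetric and positive definite, in any dimension. Let the gain be kept in a compact interval of stable values, with its changes clipped if there is dead time. Then for **every** external disturbance whose increments have bounded fourth moments, the loss over $n$ steps is at most

- $2$ times that of the best constant gain in the interval, if there is no dead time;
- $9/2$ times that loss, for any known dead time,

apart from a remainder of order $n^{1/2}$. Neither constant can be improved. No stationarity or mixing is assumed. The bounds remain true when the variance of independent measuring errors is subtracted from both losses.

The other results concern processes without dead time. In Section 6 we allow nonlinear responses, and obtain a factor depending only on the ratio of the extreme slopes. In Section 7 the root drifts as a martingale. Under a moment condition, and if the gain interval contains a certain value, the rule is then asymptotically minimax among all procedures, with the exact constant. In Section 8 we return to Comer's sign rule, for a scalar linear response and ergodic Gaussian increments. We prove convergence without his Conditions C3 and C4, and show that the worst efficiency of the rule is exactly $1/2$. Section 9 gives numerical examples.

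Recent analyses of hypergradient rules [4], [8], [14] treat a fixed objective function. Their method is to compare each step with a step of another length taken from the same point, and we borrow it in Section 7. Theorems 1 and 2 instead compare with the entire run that another gain would have produced. Kushner and Yang [10] descend the gradient of the asymptotic loss itself, but Section 9 shows that a local minimum of that loss can be very poor. Tracking bounds with a tuned gain are given in [6]. Procedures that combine many trackers have strong guarantees of their own [2], and with extra observations of the target they can match the best tracker [9]. The rule studied here has one setting and one gain, and sees only its own errors.

**2. The process.** We take the target value to be zero. All vectors lie in $R^d$, and the settings are unbounded. A *process of type 3* is defined as follows.

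(a) For a known integer $k\ge0$, the *dead time*,

$$Y_n=M(X_{n-k})+S_n+\xi_n,\qquad n=1,2,\cdots.\tag{1}$$

The setting $X_1$ is nonrandom. For $n\le0$ we put $X_n=X_1$ and $Y_n=0$.

(b) The response $M$ is the gradient of a function $f$, and for some $0<\beta_*\le\beta^*$,

$$\beta_*|x-x'|^2\le\langle M(x)-M(x'),x-x'\rangle\le\beta^*|x-x'|^2.\tag{2}$$

For $d=1$ this is Comer's condition on the slopes.

(c) The sequence $S=\{S_n\}$, random or not, is unaffected by the control. We require only that $E|S_1|^4<\infty$ and $\sup_nE|S_{n+1}-S_n|^4<\infty$.

(d) The measuring errors $\xi_n$ are independent, identically distributed and independent of $S$. They have mean zero, $E|\xi_n|^2=\sigma^2$ and finite fourth moments.

Put $e_n=Y_n-\xi_n$. The *excess loss* is $E|e_n|^2=E|Y_n|^2-\sigma^2$. Since the whole disturbance may be placed in $S$, with $\sigma=0$, our results for the excess loss include results for Comer's loss $E|Y_n|^2$.

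**3. Control procedures of type P3.** Let $N=2k+1$ and $\bar b=2\sin(\pi/2N)$. Levin and May [11] showed that

$$A_b(z)=1-z+bz^{k+1}$$

has no zeros in $|z|\le1$ when $0<b<\bar b$. Accordingly we choose gain limits with

$$0<a_*<a^*<\bar b/\beta^*.\tag{3}$$

We also choose $a_1\in[a_*,a^*]$, a nonincreasing positive sequence $\{\lambda_n\}$, and $\delta\in(0,\infty]$. A *procedure of type P3* is

$$X_{n+1}=X_n-a_nY_n,\qquad U_n=\langle Y_{n+1},Y_{n+1-N}\rangle,\tag{4}$$

$$\log a_{n+1}=\Pi\big(\log a_n+[\lambda_nU_n]_\delta\big).\tag{5}$$

Here $[\,\cdot\,]_\delta$ is truncation to $[-\delta,\delta]$ and $\Pi$ is truncation to $[\log a_*,\log a^*]$. We put $a_n=a_1$ for $n\le 0$. The lag $N$ is half the period of the oscillation at the limit of stability; this choice is due to Deo et al. [7]. When $k=0$ and $\delta=\infty$, replacing $U_n$ by its sign gives Comer's procedure P2.

We write $Y_n(a)$ and $e_n(a)$ for the errors produced by the constant gain $a$, with the same $X_1$ and the same disturbance. Our remainders are multiples of

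$$r_n=\lambda_n^{-1}+\sum_{t=1}^n\lambda_t.$$

Always $r_n\ge2$, and $r_n\le3n^{1/2}$ when $\lambda_n=n^{-1/2}$. Constants $C$ and $\rho<1$ may change from line to line. They may depend on the process and the procedure, but not on time or on the comparison gain $\alpha$. For random sequences, $G_t\preceq G'_t$ means

$$\sum_{t=m}^nE(G_t-G_t')\le Cr_n\quad\text{for all }1\le m\le n,$$

and $G_t\approx G_t'$ means that this holds in both directions. The $L^p$ norm is $\|\cdot\|_p$.

**LEMMA 1.** *Suppose that* (5) *holds and* $\sup_t\|Y_t\|_4<\infty$. *Then:*

(i) $\|a_{t+1}-a_t\|_2\le C\lambda_t$.

(ii) *If $h$ is Lipschitz and $h(a_*)\ge0\ge h(a^*)$, then $h(a_t)U_t\preceq0$.*

(iii) *If the random functions $Q_t(a)$ have supremum norms and Lipschitz constants bounded in $L^2$, then $Q_{t+1}(a_t)\approx Q_t(a_t)$.*

PROOF. Part (i) follows from $|a_{t+1}-a_t|\le a^*\lambda_t|U_t|$. Part (iii) follows from (i) by summation by parts.

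For (ii), extend $h$ by constants beyond $a_*$ and $a^*$, and let $\Psi'(\ell)=h(e^\ell)$. The sign conditions give $\Psi(\Pi\ell)\ge\Psi(\ell)$. Since $|[x]_\delta-x|\le x^2/\delta$, Taylor's formula gives

$$h(a_t)U_t\le\{\Psi(\log a_{t+1})-\Psi(\log a_t)\}/\lambda_t+C\lambda_tU_t^2.$$

The values $\Psi(\log a_t)$ are bounded and $1/\lambda_t$ is nondecreasing. Hence the first terms on the right sum to at most $C/\lambda_n$. ∎

Part (ii) says that the correlation at lag $N$ is controlled separately near each value of the gain. This takes the place of convergence of $a_n$, which cannot be expected for arbitrary disturbances.

**4. Comparison of two constant gains.** For $0\le\omega\le\pi$ put

$$\gamma=N\omega/2,\quad x=2\sin(\omega/2),\quad y=\sin\gamma,\quad u=\cos^2\gamma,\quad v=y^2.$$

Then $\cos N\omega=u-v$, and

$$\varphi_b:=|A_b(e^{i\omega})|^2=|be^{i\gamma}-ix|^2=(b-xy)^2+x^2u.\tag{6}$$

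Let $K=2$ if $k=0$ and $K=9/2$ if $k\ge1$. Let $h_0=1/2$, $h_1=2/9$, and $h_k=1/4$ for $k\ge2$. In these three cases the function $\psi=1/K-h_k\cos N\omega$ equals $v$, $4v/9$ and $(17v-u)/36$ respectively.

**LEMMA 2.** *Let $b,b'\in(0,\bar b)$. For every $\omega$,*

$$\varphi_b>u\,\varphi_{b'}\quad\text{if }b'<b,\qquad\qquad\varphi_b>\psi\,\varphi_{b'}\quad\text{if }b'>b.\tag{7}$$

For $k=0$ this says that a lower gain cannot remove the slow part of the error, and a higher gain cannot remove the fast part.

PROOF. By stability $\varphi_b>0$, so we may assume $u>0$ in the first inequality and $\psi>0$ in the second. By (6), $\varphi_b$ is strictly convex in $b$ and $\varphi_b\ge u\varphi_0$. If $b'<b$, then $\varphi_{b'}<\max(\varphi_0,\varphi_b)$, and the first inequality follows.

For the second, since $\psi\le v\le1$, convexity shows in the same way that it suffices to prove

$$\psi\varphi_{\bar b}\le\varphi_b.\tag{8}$$

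Put $q=\bar by/x=\sin(\pi/2N)\sin\gamma/\sin(\gamma/N)$.

*Suppose that $y<0$.* Then $\gamma>\pi$ and $k\ge1$. Since $\varphi_b\ge x^2$ and $\varphi_{\bar b}\le(x+\bar b)^2$, we have $v\varphi_{\bar b}\le(1+|q|)^2\varphi_b$. If $k=1$, then $0>q=(3-x^2)/2\ge-1/2$, which gives (8).

If $k\ge2$, we use the fact that $\sin t/\sin ct$ increases with $t$ when $c>1$ and $0<ct<\pi$. For $\gamma\le5\pi/4$ it gives $|q|\le2^{-1/2}\sin18^\circ/\sin36^\circ$. For $\gamma\ge5\pi/4$ it gives $|q|\le\sin18^\circ/\sin45^\circ$. Both bounds are below $.44$, and $1.44^2<36/17$. This gives (8).

*Suppose that $y>0$.* If $q\le v$, then $\bar b\le xy$, so $\varphi_b\ge\varphi_{\bar b}$ by (6). This covers $u=0$, for then $\gamma\ge\pi/2$ and $x\ge\bar b$. Otherwise, since $\varphi_b\ge x^2u$, it suffices to show that $\psi F\le v$, where

$$F=\frac{v\varphi_{\bar b}}{x^2u}=q^2+(q-1)^2\,\frac vu.$$

The last expression is convex in $q$, and equals $v$ at $q=v$ and $1$ at $q=1$. This settles $v<q\le1$. It also completes the case $k=0$, where $q=1$.

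There remains $q>1$, which forces $x<\bar b$ and $\gamma<\pi/2$. If $k=1$, then $v=x^2(3-x^2)^2/4$ and $u=(4-x^2)(1-x^2)^2/4$, with $x<1$. Hence $F=(3-x^2)^2/(4-x^2)\le9/4$, as required.

If $k\ge2$, put $w=\cos\gamma$. Concavity of the sine gives $q\le\pi\sin\gamma/2\gamma$, and

$$\frac{\pi\sin\gamma}{2\gamma}\le\min\Big\{\frac{\pi(2+w)}6,\ 1+\frac{2w}\pi\Big\}.$$

The first bound is the Cusa–Huygens inequality. For the second, the function $\gamma-(\pi/2)\sin\gamma/(1+2w/\pi)$ vanishes at $0$ and $\pi/2$. Its derivative has the sign of $4w/\pi^2+4/\pi-\pi/2$, which is first positive and then negative. Therefore

$$F\le\pi^2(2+w)^2/36+4(1-w^2)/\pi^2\le1.58+.9w.$$

The convex function $1/(1-w^2)$ lies above its tangent at $w=3/4$, so

$$36\psi/v=18-1/(1-w^2)\le21.6-7.8w.$$

The product of the two linear bounds is $34.128+7.116w-7.02w^2$, which is always below $36$. Thus $\psi F\le v$. ∎

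The lag $N$ has a second useful property. Integrals in the next lemma are means over $0\le\omega\le\pi$.

**LEMMA 3.** *There is a positive, continuous, increasing function $g$ on $(0,\bar b)$ such that*

$$\int x^2/\varphi_b=1+g(b),\qquad\int x^2\cos N\omega/\varphi_b=-g(b).\tag{9}$$

PROOF. Let $G(z)=bz^{k+1}/A_b(z)$, so that $x^2/\varphi_b=|1-G|^2$ on the unit circle. The first formula holds with $g(b)=b^2R(0)$, where $R$ is the covariance sequence of the autoregression with polynomial $A_b$ and unit innovation variance. It is determined by the Yule–Walker equations

$$R(j)=R(j-1)-bR(k+1-j)\quad(1\le j\le k+1),\qquad R(0)=R(1)-bR(k+1)+1.$$

Write $b=2\sin\tau$ with $0<\tau<\pi/2N$, and let $\chi=\pi/4-N\tau/2$. Substitution verifies that $R(j)=\cos(2\tau j+\chi)/(2b\cos\tau\sin\chi)$ for $0\le j\le k+1$. Thus $g(b)=\tan\tau\cot\chi$, which has the stated properties.

On the circle $1/G=1-ixe^{-i\gamma}/b$. Hence

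$$ux^2/\varphi_b=\sin^2(\arg G)=\tfrac12\{1-\operatorname{Re}(G/\overline G)\}.$$

But $G/\overline G=z^{2k+2}A_b(1/z)/A_b(z)$ is analytic in the closed disc and vanishes at the origin, so its real part has mean zero. Therefore $\int(1+\cos N\omega)x^2/\varphi_b=1$, which gives the second formula. ∎

**5. Properties of procedures of type P3 when the response is linear.**

**THEOREM 1.** *Suppose that a procedure of type* P3 *is applied to a process of type* 3 *with $M(x)=Hx$. If $k\ge1$, suppose that $\delta\le\delta_0$, where $\delta_0>0$ depends only on $k$, $a_*\beta_*$ and $a^*\beta^*$. Then for all $m\le n$ and all $\alpha\in[a_*,a^*]$,*

$$\sum_{t=m}^nE|e_t|^2\le K\sum_{t=m}^nE|e_t(\alpha)|^2+Cr_n,\tag{10}$$

*where $K=2$ if $k=0$ and $K=9/2$ if $k\ge1$. If $r_n=o(n)$, then for $k=0$ and for $k=1$ no smaller constant is valid for all such processes and gain limits.*

The factor $K$ does not depend on the dimension or on the conditioning of $H$. Since $m$ is arbitrary, the comparison gain may be chosen anew for each stretch of time.

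PROOF. Put $W_1=Y_1$ and $W_t=S_t-S_{t-1}+\xi_t-\xi_{t-1}$ for $t\ge2$, with $W_t=0$ for $t\le0$. In an orthonormal eigenbasis of $H$, the coordinate with eigenvalue $\beta$ satisfies

$$Y_t=Y_{t-1}-\beta a_{t-k-1}Y_{t-k-1}+W_t.\tag{11}$$

*Step 1. Freezing the gain.* The companion matrices of (11) form a compact family of stable matrices. Hence there is an integer $j_0$ such that all their $j_0$th powers have norm at most $1/4$. Choose $\delta_0$ so small that any $j_0$ consecutive matrices permitted by (5) have a product of norm at most $1/2$. Every product of $j$ consecutive matrices then has norm at most $C\rho^j$. For $k=0$ this holds with no restriction on $\delta$, since $|1-\beta a|\le\rho$.

It follows that $Y_t$ and $\sup_a|Y_t(a)|$ are bounded in $L^4$, so Lemma 1 applies. Telescoping the difference of two matrix products gives

$$|Y_t-Y_t(a)|\le C\sum_{j\ge1}\rho^j|W_{t-j}|\sum_{i=t-j-k}^t|a_i-a|.$$

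By Lemma 1(i) and Hölder's inequality, $\sum_{t\le n}\|Y_{t+l}-Y_{t+l}(a_t)\|_{4/3}\le Cr_n$ for $-2k\le l\le1$. Writing $U_t(a)=\langle Y_{t+1}(a),Y_{t+1-N}(a)\rangle$, we conclude that

$$|Y_t|^2\approx|Y_t(a_t)|^2,\qquad h(a_t)U_t\approx h(a_t)U_t(a_t)\tag{12}$$

for every bounded $h$.

*Step 2. Choice of $h$.* In each coordinate write $b=\beta a$ and $b'=\beta\alpha$. Choose $\epsilon>0$, independent of $\alpha$, such that $|a-\alpha|\le\epsilon$ implies

$$\varphi_b>\tfrac12\varphi_{b'}\ \text{ for all }\omega,\qquad g(b')\ge\tfrac12g(b)\tag{13}$$

in every coordinate. Let $h(a)$ equal $h_k$ for $a\le\alpha-\epsilon$, $0$ for $a=\alpha$, and $-1/K$ for $a\ge\alpha+\epsilon$, and let it be linear in between. Then

$$\Phi(a,\omega):=\varphi_b-\{1/K-h(a)\cos N\omega\}\varphi_{b'}>0.\tag{14}$$

Indeed, $\Phi$ is affine in the value of $h$. By Lemma 2 it is positive for the value $h_k$ when $a<\alpha$, and for the value $-1/K$ when $a>\alpha$. By (13) it is positive for the value $0$ when $|a-\alpha|\le\epsilon$. Compactness makes (14) uniform in $a$, $\alpha$ and $\omega$.

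Similarly,

$$g(b')\ge\{1/K+h(a)\}g(b).\tag{15}$$

For $a\le\alpha$ this holds because $g$ increases and $1/K+h_k\le1$. For $\alpha<a<\alpha+\epsilon$ it follows from (13). For larger $a$ the right side is zero.

Now define

$$J_t(a)=|Y_t(\alpha)|^2-K^{-1}|Y_t(a)|^2+h(a)U_t(a).$$

By (12) and Lemma 1(ii), $J_t(a_t)\preceq|Y_t(\alpha)|^2-K^{-1}|Y_t|^2$. Thus (10) will follow from

$$(1-K^{-1})\sigma^2\preceq J_t(a_t).\tag{16}$$

Both sides are sums over coordinates, so we fix one coordinate and let $\sigma^2$ denote its error variance. Split $W=W^S+W^\xi$, where $W_t^\xi=\xi_t-\xi_{t-1}$ and $\xi_t=0$ for $t\le0$. Let $J^S_t(a)$ and $J_t^\xi(a)$ be the quadratic form $J_t(a)$ evaluated on the two parts.

*Step 3. The part due to $S$.* Let $B$ be the backward shift, and put $V_t(a)=\{A_b(B)A_{b'}(B)\}^{-1}W_t^S$. The responses to $W^S$ at gains $\alpha$ and $a$ are $A_b(B)V_t$ and $A_{b'}(B)V_t$. So $J_t^S(a)$ is a finite quadratic form $\sum c_{ij}(a)V_{t-i}V_{t-j}$. Its symbol $\sum c_{ij}(a)\cos(i-j)\omega$ is $\Phi(a,\omega)$.

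By the Fejér–Riesz theorem, $\Phi=|P_a(e^{i\omega})|^2$ for a real polynomial $P_a$ of degree at most $3k+2$. We may take $P_a(z)=\exp(l_0/2+\sum_{j\ge1}l_jz^j)$, where the $l_j$ are the Fourier coefficients of $\log\Phi$. Since $\Phi$ is bounded away from zero, the coefficients of $P_a$ are Lipschitz in $a$.

The form $J_t^S(a)-\{P_a(B)V_t\}^2$ has symbol zero. It is therefore a combination, with Lipschitz coefficients, of the differences $V_{t-i}V_{t-j}-V_tV_{t-|i-j|}$. Each of these telescopes in $t$, so the form equals $Q_{t+1}(a)-Q_t(a)$ for another finite quadratic form $Q_t(a)$. The supremum norm and Lipschitz constant of $V_t(a)$ are bounded in $L^4$, so Lemma 1(iii) applies. Hence

$$0\preceq J_t^S(a_t).\tag{17}$$

*Step 4. The part due to measuring errors.* For nonrandom $a$, let $\bar J_t(a)=EJ_t^\xi(a)$. By (9) and (15), uniformly in $a$,

$$\bar J_t(a)=\sigma^2\big[1+g(b')-K^{-1}\{1+g(b)\}-h(a)g(b)\big]+O(\rho^t)\ge(1-K^{-1})\sigma^2-C\rho^t.\tag{18}$$

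The remainder $J_t(a)-J_t^S(a)-\bar J_t(a)$ is a sum, over $1\le i,j\le t+1$, of terms $w(a)\eta$. Here $\eta$ is either $\xi_iW_j^S$ or $\xi_i\xi_j-E\xi_i\xi_j$, and $w$ is nonrandom with Lipschitz constant at most $C\rho^{2t-i-j}$.

Let $l=\min(i,j)$. Given $S$ and $\xi_1,\cdots,\xi_{l-1}$, the gain $a_{l-1}$ is determined and $\eta$ has mean zero. Hence

$$|Ew(a_t)\eta|=|E\{w(a_t)-w(a_{l-1})\}\eta|\le C\rho^{2t-i-j}\|a_t-a_{l-1}\|_2.$$

By Lemma 1(i), the sum of these bounds over $i$, $j$ and $t\le n$ is at most $Cr_n$. Together with (17) and (18) this proves (16), and hence (10).

*Step 5. Sharpness.* Let $k\le1$, $d=1$, $H=1$ and $\sigma=0$. Fix $a_0\in(a_*,a^*)$ and take a trend plus an alternation,

$$S_t-S_{t-1}=a_0+(-1)^tA_{a_0}(-1).\tag{19}$$

Note that $A_a(-1)$ is $2-a$ for $k=0$ and $2+a$ for $k=1$. We have

$$Y_t(a)=y_+(a)+(-1)^ty_-(a)+O(\rho^t),\qquad y_+(a)=\frac{a_0}a,\quad y_-(a)=\frac{A_{a_0}(-1)}{A_a(-1)}.$$

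Since $N$ is odd, $U_t(a)=y_+^2-y_-^2+O(\rho^t)$, and $y_+^2-y_-^2$ has the sign of $a_0-a$. Apply (12) and Lemma 1(ii) with $h(a)=a_0-a$. They show that the proportion of time that $a_t$ spends outside any neighborhood of $a_0$ tends to zero.

By (12), the average loss of P3 therefore tends to $2$. That of the gain $\alpha$ tends to $y_+(\alpha)^2+y_-(\alpha)^2$. Now let $a_0\to0$, with gain limits containing $a_0$ and $\alpha$. For $k=0$ and $\alpha=a_0^{1/2}$ the latter loss tends to $1$. For $k=1$ and $\alpha\to1$ it tends to $4/9$. ∎

We have not determined the best constant for each separate $k\ge2$.

**6. Properties of procedures of type P3 when the response is nonlinear.**

**THEOREM 2.** *Suppose that a procedure of type* P3 *with $a_*<1/(2\beta^*)$ is applied to any process of type* 3 *with $k=0$. Let $\kappa=\beta^*/\beta_*$. Then* (10) *holds with $864\kappa^4$ in place of $K$.*

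We make no claim that this constant, or the power of $\kappa$, is best possible.

PROOF. By (2) and (3), the maps $x\mapsto x-aM(x)$ are contractions with a common constant $\rho$. Applying this with $a=a_t$ to the points $X_t$ and $X_{t+1}$ gives $|Y_{t+1}|\le\rho|Y_t|+|W_{t+1}|$. Thus $Y_t$ and $Y_t(\alpha)$ are bounded in $L^4$.

Let $X_t'$ and $e_t'$ belong to the run with gain $\alpha$, and let $\theta_t$ solve $M(\theta_t)+S_t=0$. Define

$$\bar X_t=E(X_t'\mid S),\qquad p_t=E(|e_t'|\mid S),\qquad\bar e_t=M(\bar X_t)+S_t.$$

From (2), (4) and $\alpha\beta^*<2$ we obtain

$$|\bar X_t-\theta_t|\le p_t/\beta_*,\quad|\bar e_t|\le\kappa p_t,\quad|\bar X_{t+1}-\bar X_t|\le\alpha p_t,\quad|S_{t+1}-S_t|\le\kappa(3p_t+p_{t+1}).\tag{20}$$

Let $\Delta_t=X_t'-\bar X_t$. Then $\|\Delta_t\|_2\le\|X'_t-\theta_t\|_2\le\|e_t'\|_2/\beta_*$, and

$$E|\Delta_{t+1}|^2\ge E|\Delta_t|^2-2\alpha E\langle\Delta_t,e_t'\rangle+\alpha^2\sigma^2.$$

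Summing gives a lower bound for the loss of the comparison run:

$$\alpha\beta^*\sigma^2\preceq2\kappa|e_t'|^2.\tag{21}$$

Next, $e_{t+1}=e_t+M(X_{t+1})-M(X_t)+S_{t+1}-S_t$. Take the inner product with $Y_t$ and use (2) and (20). This yields

$$|e_t|^2\preceq U_t+\beta^*a_t|Y_t|^2+\kappa|e_t|(3p_t+p_{t+1}).\tag{22}$$

This is adequate when $a_t$ is small. For large gains we use the divergence

$$\mathcal D(x,x')=f(x)-f(x')-\langle M(x'),x-x'\rangle.$$

The variables $F_t=\mathcal D(X_t,\bar X_t)$ are bounded in $L^2$. By (20) and $|X_t-\theta_t|\le|e_t|/\beta_*$,

$$\mathcal D(X_t,\bar X_{t+1})-F_t=\mathcal D(\bar X_t,\bar X_{t+1})+\langle M(\bar X_t)-M(\bar X_{t+1}),X_t-\bar X_t\rangle\le\alpha\kappa p_t(|e_t|+2p_t).$$

Strong convexity of $\mathcal D(\cdot,\bar X_{t+1})$ then gives

$$F_{t+1}-F_t\le-a_t\langle e_{t+1}-\bar e_{t+1},Y_t\rangle-\tfrac12\beta_*a_t^2|Y_t|^2+\alpha\kappa p_t(|e_t|+2p_t).\tag{23}$$

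Let $\chi(a)$ be $0$ for $a\le\max(a_*,\alpha/4)$, $1$ for $a\ge\min(a^*,2\alpha,1/(2\beta^*))$, and linear in between. The second threshold exceeds the first, uniformly in $\alpha$. Multiply (23) by $\chi_t/a_t$, where $\chi_t=\chi(a_t)$.

The left side is then $\approx0$ by Lemma 1(iii). The term $\chi_t\langle e_{t+1},Y_t\rangle$ has the same mean as $\chi_tU_t$. Also $\chi_t\langle\bar e_{t+1},\xi_t\rangle\approx0$, as we see on replacing $\chi_t$ by $\chi_{t-1}$. Since $\alpha\chi_t/a_t\le4$, we obtain

$$\chi_tU_t+\tfrac12\beta_*\chi_ta_t|Y_t|^2\preceq\kappa|e_t|p_{t+1}+4\kappa p_t(|e_t|+2p_t).$$

Add $2\kappa$ times this relation to (22):

$$|e_t|^2\preceq(1-2\kappa\chi_t)U_t+(1-\chi_t)\beta^*a_t|Y_t|^2+\kappa^2|e_t|(11p_t+3p_{t+1})+16\kappa^2p_t^2.$$

The first term is $\preceq0$ by Lemma 1(ii). The second has mean at most $\frac12E|e_t|^2+2\alpha\beta^*\sigma^2$. The third is $\preceq\frac14|e_t|^2+196\kappa^4p_t^2$. Using (21) and $Ep_t^2\le E|e_t'|^2$, we conclude that $\frac14|e_t|^2\preceq216\kappa^4|e_t'|^2$. ∎

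**7. Properties of procedures of type P3 when the root drifts at random.** In this section only, we take $k=0$, drop (2) and the upper restriction on $a^*$ in (3), and replace (1) by

$$Y_n=e_n+\xi_n,\qquad e_n=M(X_n-\theta_n).\tag{24}$$

Here $M$ is the gradient of a convex function $f\ge0$ and has Lipschitz constant $\beta^*$. The point $\theta_1$ is nonrandom. With $w_n=\theta_n-\theta_{n-1}$, we suppose that $\xi_1,w_2,\xi_2,w_3,\cdots$ is a martingale difference sequence, and that for some $q>0$

$$E|\xi_n|^2\le\sigma^2,\qquad(\beta^*)^2E|w_n|^2\le q.$$

Let $\Gamma$ be the positive root of $\Gamma^2=q(\Gamma+\sigma^2)$, and let $b=\Gamma/(\Gamma+\sigma^2)$.

**THEOREM 3.** *Suppose that* P3 *is applied to* (24), *that $b/\beta^*\in[a_*,a^*]$, and that $\sup_n\|Y_n\|_4<\infty$. Then*

$$\frac1n\sum_{t=1}^nE|e_t|^2\le\Gamma+Cr_n/n.\tag{25}$$

*There is a process of this kind for which every control procedure has $\liminf E|e_n|^2\ge\Gamma$.*

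Suppose that $\xi_n$ and $w_n$ are bounded in $L^4$. The moment condition then holds if $M$ is bounded. It also holds under (2) and (3), by the contraction argument of Section 6.

PROOF. Let $\alpha=b/\beta^*$ and $F_t=f(X_t-\theta_t)$. As in [4], convexity gives

$$F_{t+1}\le f(X_t-\theta_t-\alpha Y_t-w_{t+1})+(\alpha-a_t)\langle e_{t+1},Y_t\rangle.$$

Expand the first term about $X_t-\theta_t$, using the Lipschitz condition, and take expectations. This yields

$$b(2-b)E|e_t|^2\le b^2\sigma^2+q+2\beta^*E\{F_t-F_{t+1}+(\alpha-a_t)U_t\}.$$

Since $q=b\Gamma$ and $b\sigma^2=(1-b)\Gamma$, we have $b^2\sigma^2+q=b(2-b)\Gamma$. Summing and applying Lemma 1(ii) with $h(a)=\alpha-a$ proves (25).

For the lower bound take $M(x)=\beta^*x$, with independent isotropic Gaussian $\xi_n$ and $w_n$ of the largest permitted variances. Control is then the classical problem of predicting a random walk observed in noise [13]. The least possible values of $E|e_n|^2$ obey the Kalman recursion $\Gamma_{n+1}=q+\Gamma_n\sigma^2/(\Gamma_n+\sigma^2)$, with the fraction read as zero if $\sigma=0$. They converge to $\Gamma$. ∎

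**8. Properties of procedures of type P2.** Let $d=1$, $k=0$, $M(x)=\beta x$ and $\sigma=0$, and suppose that (3) holds. Let the increments of $S$ be a stationary Gaussian sequence with mean zero and a nonzero spectral measure $F$ without atoms. Such a sequence is ergodic. Every disturbance satisfying Comer's Condition C3 is included.

Let $\tilde Y_t(a)$ be the stationary error at gain $a$. Its variance and lag one covariance are

$$T(a)=\int\frac{dF}{\varphi_{\beta a}},\qquad D(a)=\int\frac{\cos\omega\,dF}{\varphi_{\beta a}}.$$

In Comer's notation, the mean of $-\operatorname{sgn}\{\tilde Y_t(a)\tilde Y_{t+1}(a)\}$ is $\mu(a)=-(2/\pi)\arcsin\{D(a)/T(a)\}$.

**THEOREM 4.** *Under these assumptions $\mu$ has a positive continuous derivative. Let $a_0$ be its zero in $[a_*,a^*]$; if there is none, let $a_0=a_*$ when $\mu>0$ and $a_0=a^*$ when $\mu<0$. If* P2 *is applied with $\lambda_n\downarrow0$ and $\sum\lambda_n=\infty$, then*

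$$E(a_n-a_0)^2\to0,\qquad EY_n^2\to T(a_0)\le2\min_{a_*\le\alpha\le a^*}T(\alpha).\tag{26}$$

*No smaller constant is valid for all such disturbances and gain limits.*

The monotonicity of $D/T$ is known in time series analysis (see Li [12]). We include its short proof.

PROOF. With $b=\beta a$ and $r=1-b$, the function $\partial_b\log\varphi_b=2(\cos\omega-r)/\varphi_b$ is strictly increasing in $\cos\omega$. The derivative of $D/T$ with respect to $b$ is minus the covariance of this function with $\cos\omega$, under the probability measure $dF/(T\varphi_b)$. It is therefore negative, which proves the first assertion.

We next show that

$$\lim_{m\to\infty}\limsup_{n\to\infty}E\Big|\frac1m\sum_{t=n}^{n+m-1}\operatorname{sgn}U_t+\mu(a_n)\Big|=0.\tag{27}$$

First replace the sign by a bounded Lipschitz function, both here and in the definition of $\mu$. The gain changes by $o(1)$ over any window of fixed length. As in Step 1 of Theorem 1, we may therefore replace $U_t$ by $\tilde Y_t(a_n)\tilde Y_{t+1}(a_n)$.

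For nonrandom $a$ the resulting averages converge in mean, by the ergodic theorem. Their Lipschitz constants in $a$ have bounded means, so a finite grid shows that the supremum of the error over $a$ also tends to zero in mean. By stationarity this is uniform in $n$.

Finally, enclose the sign between two Lipschitz functions that differ only near zero. Their means are uniformly close, because $\tilde Y_t(a)$ is Gaussian with variance bounded away from zero. This proves (27).

Let $\ell_t=\log(a_t/a_0)$ and $z_t=E\ell_t^2$. Then

$$z_{t+1}\le z_t+2\lambda_tE(\ell_t\operatorname{sgn}U_t)+\lambda_t^2.$$

Given $\epsilon>0$, there is $c>0$ such that always $\ell_t\mu(a_t)\ge c(\ell_t^2-\epsilon)$. By (27), for a suitable $m$ and all large $n$,

$$z_{n+m}\le z_n-2cm\lambda_n(z_n-2\epsilon)+Cm(\lambda_n-\lambda_{n+m}).$$

Along each progression with step $m$, the last terms are summable and $\sum\lambda_n=\infty$. Hence $\limsup z_n\le2\epsilon$, and $a_n\to a_0$ in mean square. It follows from (11) that $Y_n-\tilde Y_n(a_0)\to0$ in probability. Bounded fourth moments then give $EY_n^2\to T(a_0)$.

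Now integrate (7) against $dF/(\varphi_b\varphi_{b'})$, with $b=\beta a_0$ and $b'=\beta\alpha$. If $\alpha<a_0$, we obtain $2T(\alpha)\ge T(a_0)+D(a_0)$, and $D(a_0)\ge0$ because $a_0>a_*$. If $\alpha>a_0$, we obtain $2T(\alpha)\ge T(a_0)-D(a_0)$, and $D(a_0)\le0$ because $a_0<a^*$. This proves (26).

For sharpness let the increments satisfy $W_t=-cW_{t-2}+\eta_t$, where $0<c<1$ and $\eta$ is Gaussian white noise, and let $a_*<1/\beta<a^*$. Then $a_0=1/\beta$. As $c\to1$ the normalized spectrum concentrates at $\pi/2$, so $T(a_0)/T(a_*)\to1+(1-\beta a_*)^2$. This approaches $2$ as $a_*\to0$. ∎

**9. Numerical examples.** Take $M(x)=x$ and $\sigma=0$. In Comer's table for first order autoregressions, the loss of the adaptive rule never exceeds $1.09$ times the minimum. Table 1 shows the corresponding ratio for the disturbance (19). The infimum of the loss over stable gains is $\{a_0^{2/3}+(2-a_0)^{2/3}\}^3/4$ for $k=0$, and $a_0^2+(2+a_0)^2/9$ for $k=1$.

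TABLE 1. *Ratio of the asymptotic loss of* P3 *to the infimum over stable constant gains*

| Dead time | $a_0=.1$ | $a_0=.01$ | $a_0=.001$ | Bound |
|---|---|---|---|---|
| $k=0$ | 1.49 | 1.85 | 1.96 | 2 |
| $k=1$ | 4.00 | 4.45 | 4.50 | 4.5 |

It may seem safer to descend the gradient of the asymptotic loss than to remove a correlation. Consider, however, $k=0$ and $S_n=2^{1/2}\cos n\omega$, and put $x=2\sin(\omega/2)$. The average loss at gain $a$ is

$$T(a)=\frac{x^2}{a^2+(1-a)x^2},$$

which increases on $0<a<x^2/2$. With $x=.1$, $a_*=.001$ and $a^*=1$, the lower limit is a local minimum with loss $1.00$, whereas $T(1)=.01$. Taking $x$ and $a_*$ smaller makes this ratio as large as we please. By Theorem 1, the corresponding ratio for P3 with $r_n=o(n)$ never exceeds two.
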